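# Limit Cycles of Quantized Consensus ADMM: The Exact Growth Exponent on Regular Networks with $\rho d>1$

Claude

*Autonomous unpublished manuscript*

**Abstract.** BQ-CADMM, the finite-bit averaging algorithm of Zhu and Chen, either converges or enters a cycle whose period average has an error that stays bounded as the network grows. This paper shows that the guarantee cannot be extended to the values that agents hold within a cycle, and determines by how much it fails. Consider regular graphs with at most $n$ nodes, a fixed product $\theta=\rho d$ of step size and degree, and quantizers of arbitrary range with the data average in the middle half of that range. For every $\theta>1$, the worst-case steady-state error of an agent is $n^{\gamma(\theta)+o(1)}$ quantization steps, for an explicit exponent $\gamma(\theta)\in(0,1/2)$. The step size suggested by Zhu and Chen gives $\theta=2$, where $\gamma>0.1$, and $\gamma(\theta)\to1/2$ as $\theta\to\infty$. The lower bound uses bounded degree, bounded data, zero initialization, no external noise, and a quantizer wide enough never to saturate. The upper bound holds for every $\theta>0$ and allows saturation. We also show that, on every connected graph and for every step size, the period average of a cycle obeys the error bound known for the unbounded quantizer.

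## I. Introduction

In distributed average consensus, agents compute the mean of their data by exchanging messages with their neighbors. When the messages are quantized deterministically, the iteration may end in a cycle. Its accuracy can then be measured in two ways: by the average over a period, or by the value that an agent holds when the computation is stopped.

Zhu and Chen [1] proposed BQ-CADMM, which combines the alternating direction method of multipliers (ADMM) with a quantizer of resolution $\Delta$ and range $[-L,L]$. They bounded the error of the period average, and they suggested the step size $\rho=n/m$ for a network with $n$ nodes and $m$ edges. In their simulations, each cycling node used only two consecutive quantization levels. If that were always so, the two measures of accuracy would differ by at most $\Delta$. We show that they can differ by a power of $n$, and we find the power.

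*Literature review on quantization error in consensus:* For ADMM with the unbounded rounding quantizer, the period average is within $(1+4\rho m/n)\Delta/2$ of the data average [2]. For the bounded quantizer, [1] obtains this bound in the cyclic case only when $\rho$ is of order at most $\Delta/(nL)$. A one-bit version is analyzed in [3]. The recent method of [4] calls a separate finite-time averaging protocol inside ADMM. For first-order averaging, size-dependent errors and small limit cycles are studied in [5], [6], and [7] models quantization as a bounded or random disturbance. We know of no earlier example in which the cycles of quantized ADMM grow with the network.

Several of our tools come from other areas. Amplification of external disturbances along one-way or asymmetric chains is known as string instability [8], [9], and the last stage of our construction is such a chain. The ellipses that define our exponent are the $\ell^p$ spectra of homogeneous trees [10]. The sector estimate and two-point reduction in Lemma 2 follow ideas of [11], [12]. Our treatment of saturation is in the spirit of forced-response stability for digital filters [13].

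*Summary of contributions:* We first remove the step-size restriction from the cyclic error bound of [1], on all connected graphs. We then consider $d$-regular graphs with $\rho=\theta/d$ and data average in $[-L/2,L/2]$. For every $\theta>0$, the steady-state error of each agent is at most $n^{\gamma(\theta)+o(1)}\Delta$. Our main result is a matching construction for every $\theta>1$, in which the quantizer range grows with $n$.

The difficulty is that rounding errors cannot be chosen by an adversary. The network must generate an oscillation by itself, near the most amplified frequency, and strongly enough that later rounding cannot cancel it. A one-sided property of rounding lets us produce large oscillations at some frequency. Kronecker's theorem then lets us move them to the frequency we need.

*Organization of the paper:* Section II reviews the algorithm and defines the exponent. Section III proves the upper bounds, and Section IV gives the construction. Section V discusses the algorithm parameter, Section VI gives numerical examples, and Section VII concludes.

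*Notations:* For an eventually periodic sequence $s^k$, $\langle s\rangle$ is its long-run average, and $\hat s(z)=\lim_{K\to\infty}K^{-1}\sum_{k=1}^{K}s^kz^{-k}$ for $|z|=1$. The shift is $(Ss)^k=s^{k+1}$. We write $\|\cdot\|_p$ for the $\ell^p$ norm and its operator norm. The letters $c,C$ denote positive constants that may change from line to line and never depend on $n$.

## II. BQ-CADMM and Its Steady-State Error

### A. Network Model and Algorithm

The network is a connected simple undirected graph with $n\ge2$ nodes, $m$ edges, adjacency matrix $A$ and degree matrix $W=\mathrm{diag}(d_i)$. Let $L_\pm=W\pm A$. Node $i$ holds a real number $r_i$, and $\bar r$ is the average of these data.

Let $L$ be a positive multiple of $\Delta$, and let $\mathcal T$ be the projection onto $[-L,L]$. Put $\mathcal Q(x)=\Delta\lceil x/\Delta-1/2\rceil$ and $x_Q^k=\mathcal Q(\mathcal T(x^k))$, entrywise. Starting from $x^0=\alpha^0=0$, BQ-CADMM iterates

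$$
x^{k+1}=(I+2\rho W)^{-1}\big(\rho L_+x_Q^k-\alpha^k+r\big),\qquad \alpha^{k+1}=\alpha^k+\rho L_-x_Q^{k+1}. \tag{1}
$$

**Theorem 1** ([1]). *The iterates are eventually periodic, and $\langle x_{Q,i}\rangle$ has the same value $\bar x_Q$ at every node. If the iterates converge, then $|\bar x_Q-\mathcal T(\bar r)|\le(1+4\rho\frac mn)\frac\Delta2$. If they cycle, then*

$$
|\bar x_Q-\bar r|\le\Big(1+4\rho\frac mn\Big)\Gamma_0,\qquad \Gamma_0=\max\Big\{\frac\Delta2,\frac{4\rho nL}{1+2\rho n}\Big\}.
$$

We study the steady-state error of the worst agent, measured in quantization steps:

$$
\mathrm{Err}=\limsup_{k\to\infty}\ \max_i\ |x_{Q,i}^k-\bar r|/\Delta .
$$

### B. The Exponent

On a $d$-regular graph put $\theta=\rho d$ and $P=A/d$. The choice $\rho=n/m$ gives $\theta=2$. Define

$$
g=\frac{\theta}{1+2\theta}\in\Big(0,\frac12\Big),\qquad G(z)=\frac{g(2z-1)}{z^2-z+g},\qquad \mu(z)=\frac1{G(z)}.
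$$

Without quantization, $G$ is the transfer function from the mean of a node's neighbors to the node.

Let $\gamma(\theta)$ be the supremum of those $\sigma\in(0,\frac12]$ for which

$$
\mu(e^{\mathrm i\omega})=\frac{b^{\sigma}e^{\mathrm i\phi}+b^{1-\sigma}e^{-\mathrm i\phi}}{1+b} \tag{2}
$$

has a solution with $\omega\in(0,\pi]$, $b>1$ and $\phi\in\mathbb R$. If there is no such $\sigma$, set $\gamma(\theta)=0$. Equation (2) says that $b^\sigma$ is the smaller modulus of the two roots of

$$
\lambda^2-(1+b)\mu(z)\lambda+b=0,\qquad z=e^{\mathrm i\omega}. \tag{3}
$$

Section V shows that $\gamma(\theta)<\frac12$ always, and that $\gamma(\theta)>0$ for $\theta>1$.

We will use the characteristic polynomial

$$
\Phi_\lambda(z)=z^2-(1+2g\lambda)z+g(1+\lambda)=g(2z-1)(\mu(z)-\lambda).
$$

**Lemma 1.** *For $-1\le\lambda<1$, the roots of $\Phi_\lambda$ have modulus at most $\max\{\sqrt{2g},\,1-g(1-\lambda)\}$. Also $\Phi_1(z)=(z-1)(z-2g)$. Consequently:*

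*a) $\mu(z)\notin[-1,1]$ whenever $|z|=1$ and $z\ne1$.*

*b) Let $B$ be self-adjoint in some inner product, with $\|B\|\le\lambda_0<1$. Every solution of*
$$u^{k+1}=u^k+g(2Bu^k-Bu^{k-1}-u^{k-1})+f^k$$
*satisfies $\|u^k\|\le Ce^{-ck}(\|u^0\|+\|u^1\|)+C\sup_t\|f^t\|$, where $c,C$ depend only on $g$ and $\lambda_0$.*

*Proof:* Nonreal roots have squared modulus $g(1+\lambda)\le2g$. Real roots $z_1,z_2$ have a nonnegative product, a sum in $(0,2)$, and $(1-z_1)(1-z_2)=g(1-\lambda)>0$. Hence they lie in $[0,1-g(1-\lambda)]$. Part a) is immediate, and b) follows by diagonalizing $B$. ∎

## III. Error Bounds with Bounded Quantization

### A. The Period Average

Write $f^k=x^k-x_Q^k=e^k+o^k$, where $e^k=\mathcal T(x^k)-x_Q^k$ is due to rounding and $o^k=x^k-\mathcal T(x^k)$ is due to saturation. Then

$$
|e_i^k|\le\Delta/2,\qquad o_i^k\,(x_{Q,i}^k-t)\ge0\quad\text{for all }t\in[-L,L]. \tag{4}
$$

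Since $2W=L_++L_-$, (1) gives

$$
x_Q^k+(I+2\rho W)f^k+\rho L_+(x_Q^k-x_Q^{k-1})+\alpha^k=r. \tag{5}
$$

For $|z|=1$, $z\neq1$ and $\zeta=1-1/z$, it follows that

$$
K(z)\hat x_Q(z)=-(I+2\rho W)\hat f(z),\qquad K(z)=I+\rho\zeta L_++\rho\zeta^{-1}L_-. \tag{6}
$$

Both $\zeta$ and $1/\zeta$ have positive real part, so the Hermitian part of $K(z)$ is at least $I$. Put $w_i=1+2\rho d_i$. Suppose that $v,\varphi$ are real periodic sequences with $\langle v\rangle=0$ and $K\hat v=-(I+2\rho W)\hat\varphi$ for $z\ne1$. Parseval's identity then gives

$$
\sum_iw_i\langle v_i\varphi_i\rangle\le-\sum_i\langle v_i^2\rangle. \tag{7}
$$

**Theorem 2.** *On every connected graph, for all data and all $\rho,L,\Delta$, a cycle of BQ-CADMM satisfies*

$$
|\bar x_Q-\bar r|\le\Big(1+4\rho\frac mn\Big)\frac\Delta2,\qquad \sum_i\big\langle(x_{Q,i}-\bar x_Q)^2\big\rangle\le\frac{\Delta^2}4\sum_iw_i^2 .
$$

*Proof:* We have $|\bar x_Q|<L$, since otherwise all quantized values are eventually equal and constant, and the algorithm converges. Apply (7) with $v_i=x_{Q,i}-\bar x_Q$ and $\varphi=f$.

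The inequality $f_i^k>\Delta/2$ can hold only when $x_{Q,i}^k=L$. Therefore

$$
(L-\bar x_Q)\sum_iw_i\Big\langle\frac\Delta2-f_i\Big\rangle=\sum_iw_i\Big\langle(L-x_{Q,i})\Big(\frac\Delta2-f_i\Big)\Big\rangle-\sum_iw_i\langle v_if_i\rangle\ge0 .
$$

Average (5) over time and sum over the nodes. Since $\sum_i\alpha_i^k=0$, we obtain

$$
n(\bar r-\bar x_Q)=\sum_iw_i\langle f_i\rangle\le(n+4\rho m)\Delta/2 .
$$

The opposite inequality follows in the same way from $(L+x_{Q,i}^k)(\Delta/2+f_i^k)\ge0$.

Finally, (4) and (7) give $\sum_i\langle v_i^2\rangle\le\frac\Delta2\sum_iw_i\langle|v_i|\rangle$. The Cauchy–Schwarz inequality completes the proof. ∎

*Remark 1:* Thus $\Gamma_0$ can always be replaced by $\Delta/2$. On a regular graph, the oscillation averaged in mean square over both nodes and time is also at most $(\theta+\frac12)\Delta$. An error measure that averages over the network therefore hides the large errors constructed below.

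### B. The Worst Agent

For $0<\sigma<\frac12$, let

$$
\Omega_\sigma=\Big\{\frac{b^{t}e^{\mathrm i\phi}+b^{1-t}e^{-\mathrm i\phi}}{1+b}:\ b\ge1,\ \sigma\le t\le\tfrac12,\ \phi\in\mathbb R\Big\}.
$$

**Lemma 2.** *Put $a=1-2\sigma$ and $p=1/\sigma$. The set $\Omega_\sigma$ is compact and convex. Its points satisfy*

$$
|\mathrm{Re}\,w|\le1,\qquad|\mathrm{Im}\,w|\le a,\qquad|\mathrm{Im}\,w|\le\frac{a}{\sqrt{1-a^2}}(1-\mathrm{Re}\,w). \tag{8}
$$

*For every symmetric stochastic $P$ and every $w\notin\Omega_\sigma$, we have $\|(wI-P)^{-1}\|_p\le1/\mathrm{dist}(w,\Omega_\sigma)$.*

*Proof:* See Appendix A. ∎

**Theorem 3.** *Let $\theta>0$ and $\gamma(\theta)<\sigma<\frac12$. On every connected $d$-regular graph with $\rho=\theta/d$, for all $L,\Delta$ and all data with $|\bar r|\le L/2$,*

$$
\mathrm{Err}\le C\,n^{\sigma}\log^2n,
$$

*where $C$ depends only on $\theta$ and $\sigma$.*

*Proof:* Scale so that $\Delta=1$. The convergent case is covered by Theorem 1, so consider a cycle. By (6), $\hat x_Q=H(\hat e+\hat o)$ for $z\ne1$, where

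$$
H(z)=-(1+2\theta)K(z)^{-1}=-\frac{z^2-z}{g(2z-1)}\big(\mu(z)I-P\big)^{-1}.
$$

*Response to rounding:* By the definition of $\gamma$ and Lemma 1a), $\mu(e^{\mathrm i\omega})\notin\Omega_\sigma$ for $0<|\omega|\le\pi$. Near zero,

$$
\mu(e^{\mathrm i\omega})=1+\mathrm i\omega/\theta+O(\omega^2). \tag{9}
$$

Together with (8) and compactness, this gives $\mathrm{dist}(\mu(e^{\mathrm i\omega}),\Omega_\sigma)\ge c|\omega|$ on $[-\pi,\pi]$. Lemma 2 then yields

$$
\|H(e^{\mathrm i\omega})\|_p\le C,\qquad\Big\|\frac{d}{d\omega}H(e^{\mathrm i\omega})\Big\|_p\le\frac C{|\omega|}.
$$

On the eigenspace of $P$ with eigenvalue $\lambda$, $H$ equals $-z(z-1)/\Phi_\lambda(z)$. By Lemma 1 it has an expansion $H(z)=\sum_{k\ge0}H_kz^{-k}$ on $|z|\ge1$. In the Fourier integral for $H_k$, bound the part $|\omega|\le1/(k+1)$ directly and integrate the rest by parts. This gives

$$
\|H_k\|_p\le C\log(k+2)/(k+1).
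$$

The smallest nonzero Laplacian eigenvalue of a connected graph is at least $n^{-2}$. So the eigenvalues of $P$ other than $1$ are at most $1-n^{-3}$, and Lemma 1 also gives

$$
\|H_k\|_p\le\sqrt n\,\|H_k\|_2\le C\sqrt n\,(k+1)e^{-ck/n^3}.
$$

Using the first estimate for $k\le n^4$ and the second for $k>n^4$, we get $\sum_k\|H_k\|_p\le C\log^2n$.

Let $v$ be the periodic sequence with mean $\bar x_Q$ at every node and $\hat v=H\hat e$ for $z\ne1$. Since $\|e^k\|_p\le n^\sigma/2$,

$$
|v_i^k-\bar x_Q|\le M:=Cn^\sigma\log^2n .
$$

*Effect of saturation:* Theorem 2 gives $|\bar x_Q-\bar r|\le\theta+\frac12$. Suppose first that $|\bar x_Q|+M\le L$, so that $v$ stays in $[-L,L]$. Apply (7) to the pair $x_Q-v$ and $o$. Its left side is nonnegative by (4). Hence $x_Q=v$ on the cycle, and $\mathrm{Err}\le M+\theta+\frac12$.

Otherwise $L<|\bar x_Q|+M\le L/2+\theta+\frac12+M$. In that case $\mathrm{Err}\le3L/2\le3(M+\theta+\frac12)$. ∎

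## IV. Limit Cycles of Polynomial Amplitude

Throughout this section $\theta>1$, and we scale so that $\Delta=1$ in the proofs. We ignore the projection $\mathcal T$ and check at the end that it is never active.

### A. A Reduced Model

Put $y=x-\frac12$ and $q=x_Q-\frac12$. The levels are now the half-integers and the thresholds are the integers. Differencing (1) gives, for $k\ge1$,

$$
y^{k+1}=y^k+g(2s^k-s^{k-1}-q^{k-1}),\qquad q^k=\lceil y^k\rceil-\tfrac12, \tag{10}
$$

with $s^k=Pq^k$. Zero initialization means that $q_i^0=-\frac12$ and $y_i^1=r_i/(1+2\theta)-\frac12$.

We consider (10) for an arbitrary stochastic matrix $P$. A *run* is a solution with $q_i^0=-\frac12$ for all $i$ and any chosen $y^1$. The standard construction of an equitable partition turns runs into executions on graphs.

**Lemma 3.** *Let $P$ be irreducible with $dP$ integral. Let $N_i>d$ be even integers with $N_iP_{ij}=N_jP_{ji}$. There is a connected simple $d$-regular graph on at most $\sum_iN_i$ nodes, partitioned into nonempty classes, with the following property. For every run of $P$, if the nodes of class $i$ have data $(1+2\theta)(y_i^1+\frac12)$, then they all follow coordinate $i$ of the run.*

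*Proof:* Take classes of sizes $N_i$ and put a $dP_{ii}$-regular graph inside class $i$. Between classes $i<j$, join successive nodes of class $i$ to successive cyclic blocks of $dP_{ij}$ nodes of class $j$. For all $i,j$, each node of class $i$ then has $dP_{ij}$ neighbors in class $j$. Any connected component meets every class, by irreducibility. On such a component the claim follows by induction on $k$. ∎

With $u^k=\sum_{t=1}^kq^t$, summing (10) gives

$$
y^{k+1}=y^1-g(Pq^0+q^0)+g(2Pu^k-Pu^{k-1}-u^{k-1}),\qquad k\ge1. \tag{11}
$$

Since $u^{k+1}-u^k$ differs from $y^{k+1}$ by at most $\frac12$ in each entry, this is a recursion of the type in Lemma 1b).

Call a run *robust* if $u$ is bounded and the entries of $y$ stay a positive distance from $\mathbb Z$. By induction, the sequence $q$ of a robust run does not change when uniformly small terms are added to the right side of (11). In particular, it survives small changes of $P$.

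A *follower* is a scalar copy of (10) driven by a given input $s$. Suppose that $s$ is eventually periodic with mean zero. Lemma 1b) with $B=0$ shows that the follower's partial sums $u^k$ are bounded. They lie in $\frac12\mathbb Z$, so the follower is eventually periodic with mean zero. Its values $y^k-y^1$ lie in a countable set independent of $y^1$, so it is robust for all but countably many $y^1$. Moreover,

$$
(z^2-z+g)\hat q=g(2z-1)\hat s-(z^2-z)(\hat y-\hat q),
$$

and hence

$$
|\hat q(z)-G(z)\hat s(z)|\le C_0\qquad(|z|=1), \tag{12}
$$

where $C_0$ depends only on $\theta$.

### B. Signals That a Network Can Generate

A *cascade* is a block lower triangular stochastic matrix with symmetric diagonal blocks. Consider periodic solutions of (10), indexed by $k\in\mathbb Z$, in which $P$ is a cascade, $\langle q\rangle=0$, and no entry of $y$ is ever an integer. Let $\mathcal R$ be the set of all scalar sequences that occur as a coordinate of such a $q$.

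The set $\mathcal R$ is closed under shifts and negation. Cascades can be placed side by side and a follower appended. This gives the following closure rule.

> If a follower with input in $\mathrm{conv}\,\mathcal R$ has a periodic solution in which $y$ avoids $\mathbb Z$, then its output belongs to $\mathcal R$.

For $h\ge2$ let $V_h=\{s:S^hs=-s\}\cong\mathbb R^h$. Let $\chi\in V_h$ be the square wave equal to $\frac12$ for $0\le k<h$.

This square wave belongs to $\mathcal R$. To see this, put $\nu=2/(h+1)$ and

$$
P=\begin{pmatrix}1-\nu&\nu\\ \nu&1-\nu\end{pmatrix},\qquad q=(\chi,-\chi),\qquad y_1^k=-y_2^k=g\nu\big(h-k-\tfrac12\big)\quad(1\le k\le h),
$$

with $y_1,y_2\in V_h$. Then $y_1^k\in(0,1)$ for $0\le k<h$. The increment $y_1^{k+1}-y_1^k$ is $g(2-3\nu)$ at $k=0$ and $-g\nu$ for $1\le k<h$, as (10) requires.

The next lemma passes this wave through followers that wait just below a threshold. Rounding then works almost entirely in our favor.

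**Lemma 4.** *For every sufficiently large $h$ there is $z$ with $z^h=-1$ and $\sup_{s\in\mathcal R}|\hat s(z)|=\infty$.*

*Proof:* Fix a real $\xi\in(1,\theta)$. The identity

$$
\xi G(\xi)-1=\frac{(1-2g)(\xi-1)(\theta-\xi)}{\xi^2-\xi+g} \tag{13}
$$

shows that $\xi G(\xi)>1$. Fix $\Lambda\in(1,\xi G(\xi))$ and a small $\eta\in(0,g/6)$. Put $D=\lceil1/(g\eta)\rceil$ and $N=\lfloor h^{1/3}\rfloor$. Constants in this proof do not depend on $h$ or $j$.

We construct $s_0=\chi,s_1,\dots,s_N\in\mathcal R\cap V_h$ such that $s_j^k=\frac12$ for $\ell_j\le k<h$, where $\ell_0=0$ and $\ell_j=O(j^2)$. Let $\tilde s_j$ equal $-\frac12$ for $k<0$, equal $s_j$ for $0\le k<h$, and equal $\frac12$ afterwards. We will ensure that

$$
F_j:=\sum_{k\ge0}\big(\tilde s_j^k+\tfrac12\big)\xi^{-k}\ge\Lambda^j .
$$

This holds for $j=0$. Given $s_j$, consider an auxiliary follower with

$$
\text{input }a=(1-\eta)\tilde s_j+\eta\tilde s_0,\qquad y^0=-\epsilon,\qquad q^{-1}=q^0=-\tfrac12,
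$$

where $\epsilon\in(\eta,3\eta)$ is chosen below. By Lemma 1b), $\sup|y|\le C(1+\sup|s_j|)$. Thus the signals constructed will satisfy $\sup|s_j|\le C^{j+1}$.

*Growth:* Let $Z_a,Z_q,Z_y$ be the sums over $k\ge0$ of $a^k+\frac12$, $q^k+\frac12$ and $y^k+\epsilon$, each weighted by $\xi^{-k}$. Equation (10) gives

$$
(\xi-1)Z_y=g(2-1/\xi)Z_a-gZ_q/\xi .
$$

Since $y^k\le q^k+\frac12$ and $y^0+\epsilon=0$, we have $Z_y\le Z_q+\epsilon/(\xi-1)$. Also $Z_a\ge(1-\eta)F_j$. Therefore

$$
\xi Z_q\ge(1-\eta)\,\xi G(\xi)F_j-\frac{3\eta\xi^2}{\xi^2-\xi+g}\ge\Lambda F_j, \tag{14}
$$

provided that $\eta$ was chosen small enough. The last step uses $F_j\ge1$.

*Return to rest:* Put $t^k=y^k-\frac12$ and $n^k=q^k-\frac12\in\mathbb Z$. For $k>\ell_j$,

$$
t^{k+1}=t^k-g\,n^{k-1},\qquad|t^k-n^k|\le\tfrac12 .
$$

By Lemma 1b), $|t^k|\le C$ after $O(j+1)$ further steps. These values lie in one coset of $g\mathbb Z$, so a cycle is reached after $O(1)$ more steps.

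Suppose that $M=\max|n^k|\ge1$ on this cycle. Then $t$ is not constant, so it attains its maximum at some time $k+1$ with $t^{k+1}>t^k$. This forces $n^{k-1}\le-1$ and $t^{k-1}\le-\frac12$. Hence

$$
\max t=t^{k-1}-g(n^{k-2}+n^{k-1})\le-\tfrac12+2gM<M-\tfrac12 .
$$

Similarly $\min t>\frac12-M$. These inequalities contradict the definition of $M$. So there is an integer $\ell_{j+1}=\ell_j+O(j+1)$, independent of $\epsilon$, such that $q^{k-1}=\frac12$ and $y^k=y^*\in(0,1]$ for all $k\ge\ell_{j+1}$.

*Choice of $\epsilon$:* Summing (10) shows that the residue $c_*\in[0,g)$ of $y^*+\epsilon$ modulo $g$ does not depend on $\epsilon$. If $y^*\le\epsilon$, then $y^*+\epsilon\in(\epsilon,2\epsilon]\subset(0,g)$, and so $\epsilon\in[c_*/2,c_*)$. Some subinterval of $(\eta,3\eta)$ is disjoint from this interval. Choose $\epsilon$ there, outside the countable set for which $y$ meets $\mathbb Z$. Then $\epsilon<y^*<1$.

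*Closing the period:* For large $h$ we have $\ell_{j+1}\le h-D$. Put $\eta'=(y^*-\epsilon)/(gD)\in(0,\eta)$ and use the input

$$
s=(1-\eta)s_j+(\eta-\eta')\chi+\eta'S^D\chi\ \in\ V_h\cap\mathrm{conv}\,\mathcal R .
$$

It equals $a$ on $[0,h-D)$ and equals $\frac12-\eta'$ on $[h-D,h)$. Also $s^{-1}=-\frac12+\eta'$.

Start a follower with this input from $y^0=-\epsilon+g\eta'\in(-1,0)$ and $q^{-1}=q^0=-\frac12$. The two terms containing $\eta'$ cancel in $y^1$. So this follower agrees with the auxiliary one for $1\le k\le h-D$. After that, $y$ decreases once by $2g\eta'$ and $D-1$ times by $g\eta'$. It stays in $(0,1)$ and reaches

$$
y^h=y^*-g\eta'(D+1)=\epsilon-g\eta'=-y^0 .
$$

Since also $q^{h-1}=-q^{-1}$, the solution extends to one in $V_h$. Define $s_{j+1}=Sq\in\mathcal R$. Then $F_{j+1}=\xi Z_q$, and (14) completes the induction.

*Extracting a frequency:* The bound $F_N\ge\Lambda^N$ gives $\sup|s_N|\ge c\Lambda^N$. So some $z$ with $z^h=-1$ has $|\hat s_N(z)|\ge c\Lambda^N/h$. By (12),

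$$
|\hat s_{j+1}(z)|\le|G(z)|\,|\hat s_j(z)|+C .
$$

If $|G(z)|\le\sqrt\Lambda$, this gives $|\hat s_N(z)|\le C\Lambda^{N/2}$, which is false for large $h$. Thus $|G(z)|>\sqrt\Lambda$. For large $h$ we also have $(\sqrt\Lambda-1)|\hat s_N(z)|>C_0$.

Now append robust followers to $s_N$ one after another, taking the eventual cycle of each. By (12), their Fourier coefficients at $z$ tend to infinity. ∎

Lemma 4 gives no control over the frequency. However, a large oscillation at one frequency can be used to remove the rounding error altogether.

**Lemma 5.** *Let $h$ be a sufficiently large power of two. Then $\sup_{s\in\mathcal R}|\hat s(z)|=\infty$ for every $z$ with $z^h=-1$ and $|G(z)|>1$.*

*Proof:* Let $\mathcal K$ be the closure of $V_h\cap\mathrm{conv}\,\mathcal R$. It is convex, symmetric and shift invariant. The shifts of $\chi$ span $V_h$, because $\chi-S^{-1}\chi$ is a coordinate vector. So $\mathcal K$ has nonempty interior, and by convexity this interior lies in $\mathrm{conv}\,\mathcal R$.

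If $s\in\mathcal R$ has period dividing $2lh$, then $\frac1{2l}\sum_{j=0}^{2l-1}(-1)^jS^{jh}s$ lies in $\mathcal K$. It has the same Fourier coefficients as $s$ at the roots of $z^h=-1$. By Lemma 4, $\mathcal K$ is therefore unbounded.

An unbounded closed symmetric convex set contains a line. Hence $U=\{u:\mathbb Ru\subset\mathcal K\}$ is a nonzero shift-invariant subspace, and $\mathcal K+U=\mathcal K$.

On $V_h\cong\mathbb R^h$, the shift is an orthogonal integer matrix with characteristic polynomial $X^h+1$. This polynomial is irreducible over $\mathbb Q$. So the shifts of any nonzero integer vector span $V_h$, and no such vector is orthogonal to $U$. Kronecker's theorem states that a subspace with this property has $U+\mathbb Z^h$ dense in $\mathbb R^h$.

Let $v$ be an interior point of $\mathcal K$. By density there are $q\in(\mathbb Z+\frac12)^h$, $u\in U$ and an arbitrarily small vector $\delta$ such that

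$$
q=G(S)v+u+\delta .
$$

The operator $\mu(S)$ preserves $U$. So for small $\delta$, the input

$$
s=\mu(S)q=v+\mu(S)u+\mu(S)\delta
$$

is interior to $\mathcal K$. For this input, $y=q$ solves (10) with no rounding error. Thus $q\in\mathcal R$, and $G(S)v+\delta=q-u\in\mathcal K$.

Letting $\delta\to0$ and taking closures gives $G(S)\mathcal K\subset\mathcal K$. In particular $G(S)^j\chi\in\mathcal K$ for all $j$. Its Fourier coefficient at $z$ is $G(z)^j\hat\chi(z)$, which is unbounded because $\hat\chi(z)\neq0$. The coefficients of the members of $\mathcal R$ must then be unbounded too. ∎

It remains to reach these signals from zero initialization, over links that act in both directions.

**Lemma 6.** *For every $s\in\mathcal R$ there are an irreducible, reversible, rational stochastic matrix with positive diagonal and a robust run of it in which one coordinate of $q$ equals $s^k$ for all $k\ge1$.*

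*Proof:* See Appendix B. ∎

### C. The Lower Bound

**Theorem 4.** *Let $\theta>1$ and $0<\sigma<\gamma(\theta)$. There are constants $d,R,c,C$, depending only on $\theta$ and $\sigma$, such that the following holds for all large $n$. Some connected $d$-regular graph with at most $n$ nodes and some data with $|r_i|\le R\Delta$ make BQ-CADMM, with $\rho=\theta/d$, zero initialization and any range $L\ge C\sqrt n\,\Delta$, enter a cycle with*

$$
\max_i\big\langle(x_{Q,i}-\bar r)^2\big\rangle^{1/2}\ge c\,n^\sigma\Delta .
$$

*In particular, $\mathrm{Err}\ge cn^\sigma$. The quantizer never saturates in this execution.*

*Proof:* Choose $b>1$ and $|z|=1$ such that both roots of (3) have modulus greater than $b^\sigma$. This is an open condition on $z$, so we may assume that $z^h=-1$ for a large power of two $h$. Each root satisfies $1<|\lambda|<b$, and hence

$$
|\mu(z)|\le\frac{|\lambda|+b/|\lambda|}{1+b}<1 .
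$$

Thus Lemma 5 applies to $z$. We attach a fixed source to a chain of $J$ shrinking layers. All constants below are independent of $J$.

*The layers:* Fix a large integer $t$, and consider the integers $a2^l$ with $2^t\le a<2^{t+1}$ and $l\ge0$. For $1\le j\le J$, let $c_j$ be $2^tb^{J-j+1}$ rounded down to such an integer. Let $\pi_j$ be $2^t(1+b)b^{J-j}$ rounded up to one. With $c_{J+1}=0$, set

$$
P_{j,j-1}=c_j/\pi_j,\qquad P_{j,j+1}=c_{j+1}/\pi_j,\qquad P_{jj}=1-P_{j,j-1}-P_{j,j+1}\ge0 .
$$

These entries lie in a finite set of rationals independent of $J$. For $j<J$ they are within $O(2^{-t})$ of $\frac b{1+b}$, $\frac1{1+b}$ and $0$, respectively. The layers have zero data. Coordinate $0$ will carry a signal $s\in\mathcal R$.

*Amplification:* Consider any eventually periodic solution, and put $v_j=\hat q_j(z)$. The calculation giving (12) shows that

$$
\mu(z)v_j=P_{j,j-1}v_{j-1}+P_{jj}v_j+P_{j,j+1}v_{j+1}+O(1),\qquad1\le j<J,
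$$

with a constant independent of $s$. Equivalently,

$$
\binom{v_{j-1}}{v_j}=T_j\binom{v_j}{v_{j+1}}+O(1),\qquad T_j=\begin{pmatrix}(1+b)\mu(z)/b&-1/b\\1&0\end{pmatrix}+O(2^{-t}).
$$

The eigenvalues of the displayed matrix are the reciprocals of the roots of (3). So we can choose a norm on $\mathbb C^2$, and then $t$, such that $\|T_j\|\le b^{-\sigma}$ for all $j$. Iterating gives

$$
\|(v_0,v_1)\|\le b^{-\sigma(J-1)}\|(v_{J-1},v_J)\|+C_1,
$$

where $C_1$ is independent of $s$. By Lemma 5, fix $s\in\mathcal R$ with $|v_0|=|\hat s(z)|$ so large that the left side is at least $C_1+1$, whatever $v_1$ is. Then

$$
\max\{|v_{J-1}|,|v_J|\}\ge c\,b^{\sigma J}. \tag{15}
$$

*The first layer stays bounded:* The matrix $B=(P_{ij})_{1\le i,j\le J}$ is nonnegative and self-adjoint in $\ell^2(\pi)$. Applying it to the positive vector $(b^{j/2})_j$ bounds its spectral radius, and hence its norm, by

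$$
\frac{2\sqrt b}{1+b}+O(2^{-t}).
$$

We take $t$ large enough that this is less than one. When coordinate $0$ equals $s$, its partial sums are bounded. So (11) and Lemma 1b) give

$$
\sum_j\pi_j(u_j^k)^2\le C\sum_j\pi_j\le C'\pi_1 .
$$

Consequently,

$$
|u_j^k|\le Cb^{j/2}\qquad\text{for all }j\text{ and }k. \tag{16}
$$

*Attaching the source:* Take the matrix and robust run that Lemma 6 gives for $s$. Call the relevant coordinate $0$, and let $\pi'$ be positive integer reversible weights for this matrix. For a large integer $M$, move weight $1/M$ in row $0$ from the diagonal to layer $1$.

As long as the source follows its original run, (16) with $j=1$ shows that this changes its equation (11) by $O(1/M)$. Robustness and induction on $k$ now show that one choice of $M$, independent of $J$, leaves the source's sequence $q$ unchanged forever.

The combined matrix is irreducible. It is reversible with weights $Mc_1\pi_i'$ on the source and $\pi_0'\pi_j$ on the layers. Its entries have a common denominator $d$ independent of $J$. Multiply the weights by $2d$ and apply Lemma 3, with $J$ maximal subject to the total weight being at most $n$. Then $b^J=\Theta(n)$.

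The data are bounded independently of $n$. By (16), all $|x_i^k|$ are at most $C\sqrt n$, so the projection is inactive for the stated $L$. The execution is eventually periodic by Theorem 1. Since $z\ne1$, (15) and Parseval's identity prove the theorem. ∎

*Remark 2:* By (15), the largest and smallest levels in the cycle of some node are $\Omega(n^\sigma)$ steps apart. Since saturation never occurs, the example also works with the unbounded rounding quantizer. Some growth of $L$ is unavoidable, because $\mathrm{Err}\le(L+|\bar r|)/\Delta$.

## V. Effect of the Algorithm Parameter

Let $E_\theta(n)$ be the supremum of $\mathrm{Err}$ over connected regular graphs with at most $n$ nodes and any degree $d$, with $\rho=\theta/d$, any $L$ and $\Delta$, and any data satisfying $|\bar r|\le L/2$.

**Corollary 1.** *For every $\theta>0$, we have $\gamma(\theta)<\frac12$ and $E_\theta(n)\le n^{\gamma(\theta)+o(1)}$. For every $\theta>1$, we have $\gamma(\theta)>0$ and*

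$$
E_\theta(n)=n^{\gamma(\theta)+o(1)} .
$$

*Moreover, $\gamma(\theta)\ge\frac12-O(\theta^{-1/2})$ as $\theta\to\infty$.*

*Proof:* By (9), there is $\omega_0>0$ such that $\mu(e^{\mathrm i\omega})$ lies outside the sector $|\mathrm{Im}\,w|\le1-\mathrm{Re}\,w$ for $0<|\omega|<\omega_0$. The part of the curve with $\omega_0\le|\omega|\le\pi$ is compact and misses $[-1,1]$. By (8), both parts miss $\Omega_\sigma$ when $\sigma$ is close to $\frac12$. Hence $\gamma<\frac12$.

Let $\theta>1$. The function $zG(z)$ is analytic on $|z|\ge1$, including infinity. By (13) and the maximum principle, $|G(z)|>1$ somewhere on the unit circle. At that point the smaller root of (3) tends to $G(z)$ as $b\to\infty$. Hence $\gamma>0$. The claims about $E_\theta$ now follow from Theorems 3 and 4.

For the last claim, take $\omega=\theta^{-1/2}$ and $b=e^{2\beta}$ with $\beta>0$ and $\cosh\beta=1+\omega^2$. Equation (2) becomes

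$$
\cosh\big((1-2\sigma)\beta-\mathrm i\phi\big)=\mu(e^{\mathrm i\omega})\cosh\beta .
$$

From $\mu(z)-1=(z-1)(z-2g)/(g(2z-1))$, the right side is $1-\omega^2+O(\omega^3)$. The argument of the left side can therefore be taken as $\pm\mathrm i\sqrt2\,\omega+O(\omega^2)$, with nonnegative real part. Since $\beta\sim\sqrt2\,\omega$, this gives $1-2\sigma=O(\omega)$. ∎

*Remark 3:* For any fixed step size and degree bound, Theorem 2 limits the root-mean-square error of each agent in a cycle to $O(\sqrt n\,\Delta)$, even on irregular graphs. Theorem 4 and Corollary 1 show that no smaller power of $n$ is valid for all step sizes and degree bounds.

## VI. Numerical Examples

Both examples use $\rho=n/m$, so $\theta=2$ and $g=2/5$.

### A. The Exponent

At $\cos\omega=0.9$ we have $\mu(e^{\mathrm i\omega})=\frac57(1+\mathrm i\sqrt{0.19})$. With $b=7$, the smaller root of (3) is approximately $1.0215-0.6930\,\mathrm i$. Its modulus exceeds $1.23$, whereas $7^{0.1}<1.22$. Hence $\gamma(2)>0.1$.

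On the networks of Theorem 4, every agent's period average is therefore within $2.5\Delta$ of $\bar r$, while some agent is wrong by $\Omega(n^{0.1}\Delta)$ in every period.

### B. A Growing Front

The table illustrates the mechanism of Lemma 4. It lists $q+\frac12$ when a unit step passes through successive followers that start just below a threshold ($\eta=0$, $\epsilon\downarrow0$). Each row is advanced by one time step, as in the proof.

| Stage | $k=0$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 |
|---|---|---|---|---|---|---|---|---|---|---|
| 0 | 1 | 1 | 1 | 1 | 1 | 1 | 1 | 1 | 1 | 1 |
| 1 | 1 | 2 | 2 | 1 | 1 | 1 | 1 | 1 | 1 | 1 |
| 2 | 1 | 2 | 3 | 2 | 1 | 1 | 1 | 1 | 1 | 1 |
| 3 | 1 | 2 | 4 | 3 | 2 | 1 | 0 | 0 | 1 | 1 |
| 4 | 1 | 2 | 4 | 4 | 3 | 2 | 0 | −1 | 0 | 1 |

## VII. Conclusion and Discussion

The cyclic error bound of BQ-CADMM can be improved to that of the unbounded quantizer for every step size. It cannot be extended from period averages to individual iterates. On regular graphs with $\rho d=\theta>1$, unrestricted quantizer range and $|\bar r|\le L/2$, the worst-case error of an iterate in steady state is $n^{\gamma(\theta)+o(1)}\Delta$. Averaging over the cycle removes this growth.

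The construction is a worst case. Its constants are not estimated and are presumably very large, so it does not conflict with the simulations in [1]. It also does not apply to the very small step sizes at which the decreasing strategy of [1] ends. For $\theta\le1$ we prove only the upper bound, since (13) no longer supplies a growing front. The exact exponent for irregular graphs is not determined here.

## Appendix A: Proof of Lemma 2

Put $b=e^{2\beta}$. The points that define $\Omega_\sigma$ are $\cosh((1-2t)\beta-\mathrm i\phi)/\cosh\beta$. For fixed $\beta$ they fill the ellipse with squared semiaxes

$$
A_1=\frac{\cosh^2a\beta}{\cosh^2\beta},\qquad A_2=\frac{\sinh^2a\beta}{\cosh^2\beta}.
$$

These ellipses vary continuously and shrink to $0$ as $\beta\to\infty$. Their union is therefore compact.

Define $\psi$ by $\psi(\cosh^2\beta)=\cosh^2a\beta$. Its derivative is $a\sinh(2a\beta)/\sinh(2\beta)$, which decreases in $\beta$. So $\psi$ is concave. With $\tau=1/\cosh^2\beta$, the functions $A_1=\tau\psi(1/\tau)$ and $A_2=A_1-\tau$ are then concave in $\tau$. It follows that

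$$
\{(X,Y,\tau):\ 0<\tau\le1,\ X^2/A_1+Y^2/A_2\le1\}
$$

is convex, where $A_2=0$ is understood to force $Y=0$. Its projection $\Omega_\sigma$ is convex as well.

The inequality $\sinh a\beta\le a\sinh\beta$ gives $A_2\le a^2$ and $A_1+(a^{-2}-1)A_2\le1$. These imply (8), using Cauchy–Schwarz for its last part.

Finally, let $\|v\|_p=1$ and put $v_i^*=|v_i|^{p-2}\bar v_i$. If $|v_j|\ge|v_i|>0$, taking $b=|v_j/v_i|^p$ shows that

$$
v_i^*v_j+v_j^*v_i=(|v_i|^p+|v_j|^p)\,w_{ij}\quad\text{for some }w_{ij}\in\Omega_\sigma .
$$

If either entry vanishes, this holds with $w_{ij}=0$. By the symmetry of $P$,

$$
\sum_iv_i^*(Pv)_i=\frac12\sum_{i,j}P_{ij}(|v_i|^p+|v_j|^p)\,w_{ij}.
$$

The right side is a convex combination of points of $\Omega_\sigma$. Hölder's inequality now gives $\|(wI-P)v\|_p\ge\mathrm{dist}(w,\Omega_\sigma)$. ∎

## Appendix B: Proof of Lemma 6

Let $(y_*,q_*)$ be a periodic solution for a cascade $P_*$ that witnesses $s\in\mathcal R$. Start from $y^1=y_*^1$, but with $q_i^0=-\frac12$. By (11), the sequence $q_*$ is reproduced for $k\ge1$ if we add to coordinate $i$ of that equation the constant

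$$
\kappa_i=-g\big(1+(P_*q_*^0+q_*^0)_i\big),
$$

up to a sufficiently small uniform error. We supply these constants through additional coordinates.

*An oscillator that starts by itself:* Take $P=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$ and $y^1=(\epsilon,-2g-\epsilon)$, with $0<\epsilon<\min\{g,1-2g\}$. From $k=2$ onward, this run alternates between $(\epsilon,-\epsilon)$ and $(\epsilon-g,g-\epsilon)$. It is robust.

*An approximation:* Put $w=z-\frac12$ and $a=g-\frac14\in(0,\frac14)$. Then $G=2g/(w+a/w)$ is analytic and injective on $\{|w|>\sqrt a\}\cup\{\infty\}$. In particular, it maps $\{|z|>\frac12+\sqrt a\}\cup\{\infty\}$ conformally onto a simply connected plane domain, with $G(\infty)=0$.

By Runge's theorem, an analytic function on a simply connected plane domain is a locally uniform limit of polynomials. Hence $1/z$ is a uniform limit of polynomials in $G$ on $|z|\ge R_0$, for some $R_0<1$. We may drop their constant terms and take their coefficients to be real.

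By Cauchy's estimates, for every $\delta>0$ there are then real $a_1,\dots,a_l$ such that the Laurent coefficients of

$$
\sum_{j=1}^la_jG(z)^j-\frac1z
$$

have absolute sum less than $\delta$.

*Producing the constants:* Drive two chains of $l$ followers from one coordinate of the oscillator. In the chain with sign $\pm$, start the $j$th follower from the end at a value $y^1$ within $1$ of $\pm Ma_j$, chosen so that its run is robust. Here $M$ is large.

Regard the rounding errors in (11) as bounded inputs. By linearity and Lemma 1b), the output of the last follower is the sum of two sequences. The first has partial sums bounded independently of $M$. The second has one-sided $z$-transform

$$
\pm M\,\frac{z}{z^2-z+g}\sum_ja_jG(z)^{j-1}.
$$

The contribution of the second sequence to $g(2u^k-u^{k-1})$ has transform

$$
\pm M\,\frac z{z-1}\sum_ja_jG(z)^j .
$$

Its coefficients are $\pm M$ times the partial sums of the Laurent coefficients of $\sum_ja_jG^j$. Thus the last follower satisfies

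$$
\big|g(2u^k-u^{k-1})\mp M\big|\le\delta M+O(1)\qquad\text{for all }k\ge1 .
$$

Put $\kappa=\max_i|\kappa_i|$ and multiply $P_*$ by $1-\kappa/M$. In row $i$, put weight $|\kappa_i|/M$ on the end of the chain with the sign of $\kappa_i$. Put the remaining weight on the diagonal. The result is again a cascade.

As long as the original coordinates follow $q_*$, this adds $\kappa_i+O(\kappa\delta)+O(1/M)$ to coordinate $i$ of (11). Choose $\delta$ small and then $M$ large. By induction on $k$, the enlarged cascade has a robust run that reproduces $q_*$.

*Making the matrix reversible:* Perturb the cascade slightly so that it is rational with positive diagonal. For a large integer $M'$, give every coordinate in the $t$th block the weight $\pi_i=(M')^{-t}$. Whenever $i$ lies in an earlier block than $j$, set $P_{ij}=\pi_jP_{ji}/\pi_i$ and subtract this amount from $P_{ii}$.

The new matrix is stochastic, rational and reversible, and it differs from the previous one by $O(1/M')$. Robustness preserves the sequence $q$. Restricting to the irreducible component that contains the coordinate $s$ completes the proof. ∎
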